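# A One-Identity Proof of Belief-State Dynamic Programming for Policy-Conditioned Robust MDPs, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should one number summarize an entire history in a robust control problem with non-rectangular uncertainty? The main theorem of Tirinzoni, Chen, Petrik, and Ziebart (NeurIPS 2018, Theorem 2) asserts that it does for policy-conditioned uncertainty sets, and gives a dynamic program over states and scalar beliefs. We show that this theorem is false as printed, so no proof of its literal statement exists. Its structural conclusion is nevertheless true. We correct the controller's update, keep the original belief state and Boltzmann formula, and prove optimality against all history-dependent dynamics. The proof is one telescoping identity, obtained from Bayes' rule, followed by the nonnegativity of relative entropy. It treats deterministic and randomized policies together and places no additional assumption on the decision process.

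## 1 Introduction

Tirinzoni et al. [1] constrain the unknown dynamics of a Markov decision process (MDP) to reproduce feature statistics collected under a reference policy. Dualizing the constraints leaves a game in which nature must use the same dynamics against two policies: the controller's and the reference. Their main result, Theorem 2, proposes a Markovian solution of this game on a state space enlarged by one number in $[0,1]$.

The published argument differentiates the last-stage objective, normalizes the stationary point, substitutes it back, and repeats the calculation one stage earlier. We know of no other proof and of no earlier correction. The argument drops the branches on which the two policies choose different actions, and it optimizes the controller's action against only part of the objective. Both steps lead to wrong answers in two-state problems. **We therefore prove a corrected theorem, and disprove the printed one.**

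Our treatment has three features: (1) *One identity:* the payoff of any pair of strategies equals the dynamic program's value, minus a nonnegative loss for the controller, plus a nonnegative loss for nature. No derivative, multiplier, or minimax theorem is needed. (2) *Unchanged scope:* the horizon, rewards, regularization weight, and Markovian reference policy are arbitrary, and no result of [1] is used. (3) *Necessary corrections:* each change to the recursion is justified by an example that works for every regularization weight.

Section 2 recalls the printed claim and the earlier ideas we use. Section 3 states the corrected theorem and its consequences, which are proved in Appendix A. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 Background and Related Work

### 2.1 Robust control

Rectangular uncertainty sets admit Bellman recursions [2, 3, 4], although $s$-rectangular sets may already require randomized policies [4]. Grand-Clément, Si, and Wang [5] show that rectangularity is essentially necessary for such recursions on the original state space, when rewards are unrestricted. Enlarging the state space is a natural alternative, but it requires care. Hau et al. [6] found that well-known augmented recursions for static risk measures fail at policy optimization. Our counterexamples are similar in spirit and concern a different recursion.

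Fix finite sets $\mathcal S$ and $\mathcal A$, a horizon $T$, and an initial distribution $\mu$. A history is $h_t=(s_1,a_1,\dots,s_t)$. For $t<T$, a policy specifies $\pi_t(\cdot|h_t)\in\Delta_{\mathcal A}$, and dynamics specify $\tau_t(\cdot|h_t,a_t)\in\Delta_{\mathcal S}$. The return under a reward function $R$ is

$$\rho_R(\pi,\tau)=\mathbb E_{\tau,\pi}\sum_{t=1}^{T-1}R(s_t,a_t,s_{t+1}).$$

Given a Markovian reference policy $\tilde\pi$, features $\phi$ with values in $\mathbb R^d$, and statistics $\hat\kappa$, the uncertainty set of [1] is

$$\Xi=\{\tau:\kappa(\tau)=\hat\kappa\},\qquad \kappa(\tau)=\mathbb E_{\tau,\tilde\pi}\sum_{t=1}^{T-1}\phi(s_t,a_t,s_{t+1}).$$

A multiplier $\omega\in\mathbb R^d$ for these constraints defines a second reward $\tilde R=\omega\cdot\phi$.

### 2.2 Causal entropy and mixtures of policies

The causally conditioned probabilities, or *weights*, of the two policies along a history are

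$$x_t=\prod_{i=1}^t\pi_i(a_i|h_i),\qquad y_t=\prod_{i=1}^t\tilde\pi(a_i|s_i),\qquad x_0=y_0=1.$$

Mixtures of policies are taken in these coordinates, as in the sequence form of a game [7]. A mixture chooses one of its components at the start and follows it throughout. It is again a history-dependent policy, whose action probabilities are ratios of successive weights. Omitting the constant entropy of $\mu$, the causal entropy of $\tau$ under a policy $\bar\pi$ is

$$H_{\tau,\bar\pi}=-\mathbb E_{\tau,\bar\pi}\sum_{t=1}^{T-1}\log\tau_t(s_{t+1}|h_t,a_t).$$

For $\lambda>0$, we write $\operatorname{softmin}_{s}f(s)=-\lambda^{-1}\log\sum_s e^{-\lambda f(s)}$.

The ingredients of our proof are known. Softened Bellman equations for causal entropy appear in Ziebart, Bagnell, and Dey [8]. The posterior of a hidden initial draw is the usual state variable in games with one-sided information [9, 10], and the particular belief used here is that of [1]. Telescoping a value function is the idea behind the performance difference lemma [11]. Its regularized version expresses suboptimality as a sum of Kullback–Leibler (KL) divergences [12, 13]. We apply this calculation under the mixture of the two policies, where it settles both players' problems together.

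## 3 Belief-Augmented Robust Control

### 3.1 The Inner Game and the Printed Solution

Let $D\subseteq\Delta_{\mathcal A}$ be nonempty and compact, and let $\Pi_D$ consist of all history-dependent policies whose action distributions lie in $D$. Taking $D=\Delta_{\mathcal A}$ gives all randomized policies. Taking the point masses $\delta_a$ gives all deterministic ones.

**Definition 1.** *The inner game is $\max_{\pi\in\Pi_D}\min_\tau J(\pi,\tau)$, where $\tau$ ranges over all history-dependent dynamics and*

$$J(\pi,\tau)=\tfrac12\rho_R(\pi,\tau)+\tfrac12\rho_{\tilde R}(\tilde\pi,\tau)-\tfrac1\lambda H_{\tau,\bar\pi},\qquad \bar\pi=\tfrac12(\pi+\tilde\pi).\tag{1}$$

*A solution is a policy attaining the maximum, together with dynamics attaining the minimum against that policy.*

This is the game treated in [1, Appendix A.2]. That proof also selects $\bar\pi=(\pi+\tilde\pi)/2$ and absorbs a factor of two into $\lambda$, after which its objective is $2J$. The selection is described there as immaterial, but it determines the temperature at each history, and it is the one that yields the printed Boltzmann formula.

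The belief state is

$$b_t=\frac{x_t}{x_t+y_t},$$

so $b_0=1/2$. Throughout, a belief of the form $0/0$ is defined to be $1$.

Theorem 2 of [1] claims that the following equations give a solution. Here $Z(s,a,b)=b+(1-b)\tilde\pi(a|s)$ and $Z'(s,b)=Z(s,\pi^*(s,b),b)$. Time indices are suppressed, and terminal values are zero.

$$Q(s,a,b,s')=bR(s,a,s')+(1-b)\tilde R(s,a,s')+V(s',b),\qquad \tau^*(s'|s,a,b)\propto e^{-\lambda Q(s,a,b,s')},\tag{P1}$$

$$V(s,b)=Z'(s,b)\operatorname*{softmin}_{s'}Q\Big(s,\pi^*(s,b),\frac b{Z'(s,b)},s'\Big),\tag{P2}$$

$$\pi^*(s,b)=\operatorname*{argmax}_a Q_R\Big(s,a,\frac b{Z(s,a,b)}\Big),\tag{P3}$$

$$Q_R(s,a,b)=\sum_{s'}\tau^*(s'|s,a,b)\Big[R(s,a,s')+Q_R\Big(s',\pi^*(s',b),\frac b{Z'(s',b)}\Big)\Big].\tag{P4}$$

Section 4 refutes this claim. We keep (P1) and replace (P2)–(P4) by a single maximization.

### 3.2 The Corrected Dynamic Program

For an action distribution $p$, define

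$$Z_p(s,a,b)=b\,p(a)+(1-b)\tilde\pi(a|s),\qquad B_p(s,a,b)=\frac{b\,p(a)}{Z_p(s,a,b)}.$$

With $p=\pi_t(\cdot|h_t)$, the belief satisfies

$$b_t=B_p(s_t,a_t,b_{t-1}).\tag{2}$$

To see this, divide the numerator and denominator of $b_t$ by $x_{t-1}+y_{t-1}$. If that sum is zero, both sides of (2) equal $1$.

**Theorem 1.** *Set $V_T=0$ and, for $t=T-1,\dots,1$ and $b\in[0,1]$, define*

$$Q_t(s,a,b,s')=bR(s,a,s')+(1-b)\tilde R(s,a,s')+V_{t+1}(s',b),\tag{3}$$

$$U_t(s,a,b)=\operatorname*{softmin}_{s'}Q_t(s,a,b,s'),\qquad \tau_t^*(s'|s,a,b)=e^{\lambda[U_t(s,a,b)-Q_t(s,a,b,s')]},\tag{4}$$

$$V_t(s,b)=\max_{p\in D}\sum_a Z_p(s,a,b)\,U_t\big(s,a,B_p(s,a,b)\big).\tag{5}$$

*The maximum is attained. Let $\pi^*_t(s,b)$ be any maximizer, and let $\pi^*$ be the policy that plays $\pi_t^*(s_t,b_{t-1})$ and updates its belief by (2). For any policy $\pi$, let $\tau^\pi$ be the dynamics $\tau_t^*(\cdot|s_t,a_t,b_t)$, with beliefs computed from $\pi$. Put $v=\sum_s\mu(s)V_1(s,1/2)$. Then*

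$$J(\pi,\tau^\pi)\le v\le J(\pi^*,\tau)\qquad\text{for all }\pi\in\Pi_D\text{ and all }\tau.\tag{6}$$

*In particular, $(\pi^*,\tau^{\pi^*})$ is a solution of the inner game that is Markovian in the state and belief, and the value is $v$.*

The complete proof is in Appendix A.1. It reads $b_t$ as the posterior probability that a fair coin selected $\pi$ rather than $\tilde\pi$. Under this reading, $Z_p$ is the distribution of the next action, and the sum in (5) is a conditional expectation.

For deterministic policies, (5) becomes

$$V_t(s,b)=\max_a\Big\{Z(s,a,b)\,U_t\Big(s,a,\frac b{Z(s,a,b)}\Big)+(1-b)\sum_{a'\ne a}\tilde\pi(a'|s)\,U_t(s,a',0)\Big\}.\tag{7}$$

The first term is the one in (P2). The second accounts for the actions taken only by the reference policy. On a belief grid $\mathcal B$ containing $0$, a backward pass using (7) costs $O(|\mathcal S|^2|\mathcal A||\mathcal B|T)$, the same as the algorithm of [1].

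### 3.3 Saddle Points and Greedy Actions

Once randomization is allowed, a version of the greedy rule (P3) can be recovered. Write $B_t^*(s,a,b)$ for $B_p(s,a,b)$ at $p=\pi_t^*(s,b)$, and define

$$G_t(s,a,b)=\sum_{s'}\tau_t^*(s'|s,a,b)\Big[R(s,a,s')+\tfrac1\lambda\log\tau_t^*(s'|s,a,b)+\max_{a'}G_{t+1}\big(s',a',B^*_{t+1}(s',a',b)\big)\Big],\tag{8}$$

omitting the last term when $t=T-1$. This is the counterpart of $Q_R$, with the controller's share of the entropy included.

**Corollary 1.** *If $D=\Delta_{\mathcal A}$, the solution in Theorem 1 is a saddle point:*

$$J(\pi,\tau^{\pi^*})\le v\le J(\pi^*,\tau)\qquad\text{for all }\pi,\tau.$$

*At each history that this solution reaches with positive probability, $\pi^*$ uses only actions $a$ maximizing $G_t(s_t,a,B_t^*(s_t,a,b_{t-1}))$.*

See Appendix A.2 for the proof. Greediness does not permit arbitrary tie-breaking here, because the action probabilities affect the beliefs and hence nature's response.

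### 3.4 Restoring the Constraints

For completeness, we also derive the reduction to the inner game [1, Theorem 1]. As in the proofs of [1], its "softmin over $\tau$" means the entropy-regularized minimum over all dynamics.

**Proposition 1.** *Suppose $\Xi\neq\emptyset$. Let $f_\pi(\tau)=\rho_R(\pi,\tau)-\frac2\lambda H_{\tau,\bar\pi}$, where $\bar\pi$ is either any fixed policy or $(\pi+\tilde\pi)/2$. Then*

$$\max_{\pi\in\Pi_D}\min_{\tau\in\Xi}f_\pi(\tau)=\sup_{\omega}\max_{\pi\in\Pi_D}\min_\tau\big[f_\pi(\tau)+\omega\cdot(\kappa(\tau)-\hat\kappa)\big].\tag{9}$$

*The supremum is attained if $\Xi$ contains strictly positive dynamics. When $\bar\pi=(\pi+\tilde\pi)/2$, the right side is $\sup_\omega[2v(\omega)-\omega\cdot\hat\kappa]$, where $v(\omega)$ is the value in Theorem 1 for $\tilde R=\omega\cdot\phi$.*

The proof, in Appendix A.3, is standard convex duality along the lines of [1]. Theorem 1 does not depend on it.

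## 4 Counterexamples

Both examples have two states, two actions, and a uniform reference policy, and both hold for every $\lambda>0$. The second reward is realized by the single feature $\phi=\tilde R$ with $\omega=1$.

### 4.1 The Printed Dynamics Are Not a Best Response

Let $\mathcal S=\mathcal A=\{0,1\}$, $T=3$, and $s_1=0$, with

$$R(s,a,s')=a,\qquad \tilde R(s,a,s')=s(1-a).$$

We run (P1)–(P4). At time 2, $Q$ does not depend on $s'$, so the transition is uniform. Since $Q_R=a$, the policy takes action 1, and (P2) gives

$$V(s,b)=b-\frac{1+b}{2\lambda}\log2.$$

This does not depend on $s$, so the transition at time 1 is also uniform. At that time $Q_R=a+1$. The printed pair therefore consists of uniform dynamics and the policy $\pi^\circ$ that always takes action 1.

Now let $\tau^q$ move first to state 1 with probability $q$, whatever the action, and then move uniformly. Write $\eta$ for the binary entropy. Then

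$$J(\pi^\circ,\tau^q)=1+\frac q4-\frac{\eta(q)+\log2}{\lambda}.$$

The printed dynamics correspond to $q=1/2$, where the derivative is $1/4$. A slightly smaller $q$ is strictly better for nature, so the printed pair is not a solution.

This refutation does not depend on the controller's policy class. It also holds for every choice of $\bar\pi$, since the entropy of $\tau^q$ is the same under all policies. The corrected recursion gives $V_2(s,b)=b+(1-b)s/2-\lambda^{-1}\log 2$, which restores the missing dependence on $s$.

### 4.2 The Printed Policy Is Not Optimal

Let $\mathcal S=\{-1,1\}$, $\mathcal A=\{1,2\}$, and $T=2$, with a fixed initial state and

$$R(s,a,s')=as',\qquad \tilde R=-R.$$

With only one transition, (P2) plays no role. The chosen action has belief $2/3$, so $Q=as'/3$ and $Q_R=-a\tanh(\lambda a/3)$. Thus (P3) selects action 1.

Put $\ell(u)=\lambda^{-1}\log\cosh(\lambda u)$. For any action distribution $p$, Theorem 1 with $D=\{p\}$ gives

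$$\min_\tau J(p,\tau)=-\frac{\log2}\lambda-L(p),\qquad L(p)=\sum_a\frac{p(a)+1/2}{2}\;\ell\Big(a\,\frac{p(a)-1/2}{p(a)+1/2}\Big).$$

The uniform policy has $L=0$, whereas

$$L(\delta_1)=\tfrac34\ell(\tfrac13)+\tfrac14\ell(2)>0,\qquad L(\delta_2)=\tfrac34\ell(\tfrac23)+\tfrac14\ell(1)>0.$$

Hence no deterministic policy is optimal when randomization is allowed. Moreover,

$$L(\delta_1)-L(\delta_2)=\frac14\int_1^2\big[\tanh(\lambda u)-\tanh(\lambda u/3)\big]\,du>0.$$

Even among deterministic policies, (P3) selects the strictly worse action. Repairing (P2) alone would therefore not suffice.

## 5 Conclusion & Future Work

A scalar belief and Boltzmann transitions do solve the inner game of policy-conditioned robust control, as Tirinzoni et al. proposed. Their printed value update and action rule must be replaced, and an optimal policy may have to randomize. With these changes, optimality follows from one identity.

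Our findings concern the printed equations. We have not rerun the experiments of [1], and it would be useful to measure the effect of the correction on them. We also leave open the efficient global optimization of $\omega$ in (9).

## A Proofs

### A.1 Proof of Theorem 1

*The maxima exist.* If $V_{t+1}$ is continuous in $b$, then $U_t$ is continuous and bounded. Each summand in (5) is then continuous in $(b,p)$, including where $Z_p=0$. Since $D$ is compact, the maximum is attained and $V_t$ is continuous. This applies successively from $V_T=0$.

*The identity.* Fix $\pi\in\Pi_D$ and $\tau$. Toss a fair coin, and run $\pi$ on heads and $\tilde\pi$ on tails, in both cases under $\tau$. All expectations below refer to this experiment.

The joint probabilities of $h_{t+1}$ with heads and with tails are $x_t$ and $y_t$ times the common factor $\frac12\mu(s_1)\prod_{i\le t}\tau_i(s_{i+1}|h_i,a_i)$. Hence $\Pr(\text{heads}\mid h_{t+1})=b_t$, and (1) reads

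$$J(\pi,\tau)=\mathbb E\sum_{t=1}^{T-1}\Big[b_tR(s_t,a_t,s_{t+1})+(1-b_t)\tilde R(s_t,a_t,s_{t+1})+\tfrac1\lambda\log\tau_t(s_{t+1}|h_t,a_t)\Big].$$

By (3) and the logarithm of (4), the bracket equals

$$U_t(s_t,a_t,b_t)-V_{t+1}(s_{t+1},b_t)+\frac1\lambda\log\frac{\tau_t(s_{t+1}|h_t,a_t)}{\tau_t^*(s_{t+1}|s_t,a_t,b_t)}.$$

Shift the index of the $V$ terms, using $V_T=0$ and $\mathbb E\,V_1(s_1,b_0)=v$. Conditioning then gives

$$\boxed{\,J(\pi,\tau)=v-\sum_{t=1}^{T-1}\mathbb E\,g_t+\frac1\lambda\sum_{t=1}^{T-1}\mathbb E\,k_t,\,}\tag{10}$$

where

$$g_t=V_t(s_t,b_{t-1})-\mathbb E\big[U_t(s_t,a_t,b_t)\mid h_t\big],\qquad k_t=\mathrm{KL}\big(\tau_t(\cdot|h_t,a_t)\,\big\|\,\tau_t^*(\cdot|s_t,a_t,b_t)\big).$$

*The signs.* Given $h_t$, the coin shows heads with probability $b_{t-1}$. The action $a_t$ therefore has distribution $Z_p(s_t,\cdot,b_{t-1})$, where $p=\pi_t(\cdot|h_t)\in D$. By (2), the conditional expectation in $g_t$ is exactly the sum in (5) at this $p$. Thus $g_t\ge0$, with equality when $\pi=\pi^*$. Also $k_t\ge0$, with equality when $\tau=\tau^\pi$.

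Both inequalities in (6) now follow from (10). They show that no policy guarantees more than $v$, that $\pi^*$ guarantees $v$, and that $J(\pi^*,\tau^{\pi^*})=v$. $\square$

### A.2 Proof of Corollary 1

We use the perturbation argument familiar from Danskin's theorem [14]. Fix $\pi$, and let $\pi^\epsilon=(1-\epsilon)\pi^*+\epsilon\pi$ for $0<\epsilon<1$. Since $J$ is affine in the policy weights, (6) gives

$$v\ge J(\pi^\epsilon,\tau^{\pi^\epsilon})=(1-\epsilon)J(\pi^*,\tau^{\pi^\epsilon})+\epsilon J(\pi,\tau^{\pi^\epsilon})\ge(1-\epsilon)v+\epsilon J(\pi,\tau^{\pi^\epsilon}).$$

Hence $J(\pi,\tau^{\pi^\epsilon})\le v$. As $\epsilon\to0$, the beliefs of $\pi^\epsilon$ converge to those of $\pi^*$ on every history. This follows from continuity where $y_t>0$, and both beliefs equal $1$ where $y_t=0$. Since $\tau_t^*$ is continuous in $b$ and $J$ is continuous in $\tau$, we obtain $J(\pi,\tau^{\pi^*})\le v$. The other saddle inequality is part of (6).

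Now hold the dynamics fixed at $\tau^{\pi^*}$. Up to a constant, $2J$ is the controller's return in a finite MDP whose states are histories and whose rewards are $R+\lambda^{-1}\log\tau_t^{\pi^*}$. Equation (8), with beliefs computed from $\pi^*$, is the Bellman recursion for the optimal action values of this MDP. We have just shown that $\pi^*$ is optimal in it. It must therefore use only maximizing actions at histories it reaches with positive probability. $\square$

### A.3 Proof of Proposition 1

Represent dynamics by $z(h_t)=\prod_{i<t}\tau_i(s_{i+1}|h_i,a_i)$. These vectors form the polytope $P$ defined by

$$z\ge0,\qquad z(h_1)=1,\qquad \sum_{s'}z(h_t,a,s')=z(h_t).$$

Returns and feature expectations are linear in $z$. The function $-H_{\tau,\bar\pi}$ is a nonnegative combination of terms

$$\sum_{s'}z(h,a,s')\log\frac{z(h,a,s')}{z(h)}.$$

Each term is convex by the log-sum inequality. Each is also continuous on $P$, including at $z(h)=0$, because its absolute value is at most $z(h)\log|\mathcal S|$.

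Sion's theorem [15] gives $\min_X\sup_Y\mathcal L=\sup_Y\min_X\mathcal L$ when $X$ is compact and convex, $Y$ is convex, and $\mathcal L$ is continuous, convex in its first argument, and concave in its second. For fixed $\pi$, apply it to the bracket in (9) on $P\times\mathbb R^d$. The supremum of that bracket over $\omega$ is $f_\pi$ on $\Xi$ and $+\infty$ elsewhere. Taking the supremum over $\pi$ and interchanging the two suprema proves (9). The maxima over $\pi$ exist by joint continuity and compactness.

For attainment, we use the following fact [16, Theorem 28.2]. A convex program with finite value and only affine constraints has an optimal multiplier if some feasible point lies in the relative interior of the objective's domain. Strictly positive dynamics lie in the relative interior of $P$. Applying this fact at a policy that maximizes the left side of (9) gives a maximizing $\omega$.

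Finally, when $\bar\pi=(\pi+\tilde\pi)/2$, the bracket in (9) equals $2J(\pi,\tau)-\omega\cdot\hat\kappa$, and Theorem 1 evaluates its max-min. $\square$
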